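# Tight Approximation Guarantees for Graph Clustering under Arbitrary Supervision

Claude

*Autonomous unpublished manuscript*

**Abstract.** In semi-supervised graph clustering the vertices of a graph are divided into $k$ clusters so as to respect given side information. The cost is the number of edges between clusters plus the number of non-edges within them. We allow the side information to be an arbitrary family of admissible clusterings, and assume only that a linear assignment problem over this family can be solved.

For every fixed $k$ we determine the best performance guarantee that follows from such an assumption. It is $k$ (up to $\varepsilon$) if linear functions can be minimized over the family. It is $2$, for every $k$, if they can be minimized with prescribed cluster sizes. Neither constant can be lowered unless P = NP. If a solution of prescribed cost can be found in pseudo-polynomial time, there is a polynomial time approximation scheme. All algorithms are deterministic. The results apply to pairwise constraints, fairness constraints, matroid constraints, ordinal constraints and multiple-instance labels.

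**Keywords:** Graph clustering · Semi-supervised clustering · Approximation algorithm · Hardness of approximation

## 1 Introduction

A clustering is often required to agree with what is already known about the objects. In the simplest case the clusters of a few objects are known. In other cases one knows that two objects must be separated, that a group must be divided in given proportions, or that some member of a group lies in a given cluster. We study all such kinds of supervision at once, in the setting of *graph clustering*, also called correlation clustering.

All graphs are simple. By a *cluster graph* we mean a disjoint union of complete graphs. For graphs $G_1=(V,E_1)$ and $G_2=(V,E_2)$ put $\rho(G_1,G_2)=|E_1\Delta E_2|$.

A *labeling* is a map $x:V\to[k]=\{1,\dots,k\}$. Its *clusters* are the sets $C_i(x)=x^{-1}(i)$, and $M(x)$ is the cluster graph with these cliques. A *supervision* is a nonempty family $F$ of labelings, called *admissible*. Empty clusters are allowed unless $F$ forbids them. We fix a class $\mathcal F$ of supervisions together with a way of encoding them. Running times are measured in $n=|V|$ and the length of the encoding.

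**CGC$_k$ (Constrained Graph $k$-Clustering).** Given a graph $G=(V,E)$ and $F\in\mathcal F$, find $x^*\in F$ minimizing $\rho(G,M(x^*))$.

Some assumption on $\mathcal F$ is necessary, since even finding an admissible labeling may be hard. Our assumptions concern three problems in which no graph appears. For nonnegative integer costs $c(v,i)$ put $c(x)=\sum_{v\in V}c(v,x(v))$.

**AP (Assignment Problem).** Given $F$ and $c$, minimize $c(x)$ over $x\in F$.

**SAP (Sized Assignment Problem).** Given $F$, $c$ and integers $m_1,\dots,m_k$, minimize $c(x)$ over all $x\in F$ with $|C_i(x)|=m_i$ for every $i$, or report that there is no such $x$.

**EAP (Exact Assignment Problem).** Given $F$, and given $c$ and an integer $B$ in unary, find $x\in F$ with $c(x)=B$, or report that there is none.

In 2004, Bansal, Blum, and Chawla [4] obtained the guarantee 3 for two clusters without supervision by trying the neighborhood of each vertex as a cluster. In 2008, Coleman, Saunderson, and Wirth [10] reduced the guarantee of this method to 2 by adding local search. In 2020, Il'ev, Il'eva, and Morshinin [19] studied problem **SSGC**$_k$, where cluster $i$ must contain a given set $Z_i$ of *seeds*, and proved the guarantee 2 for $k=2$. Their theorem is our starting point.

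For fixed $k$ and no supervision, polynomial time approximation schemes (PTAS) were given by Giotis and Guruswami [17] and by Karpinski and Schudy [20]. Like local search, these schemes rely on the freedom to place each vertex in its best cluster. Seeds leave this freedom to all other vertices, but constraints that couple vertices destroy it.

When the number of clusters is unrestricted, Cao and Xu [8] obtained the guarantee $2+\varepsilon$ for must-link and cannot-link constraints. This is optimal under the Unique Games Conjecture, see, e.g., [1]. García-Soriano and Schohn [16] obtained $1.92+\varepsilon$ when each cluster may contain at most one seed. Derakhshan et al. [12] gave a constant guarantee without supervision when a bound $k$ on the number of clusters is part of the input.

Each of these results treats one kind of constraint. For $k$-means there is a general theory: Ding and Xu [13] showed that, for fixed $k$, an algorithm for the constrained assignment problem yields a PTAS (see also [6]). We show that the corresponding statement for graphs is false unless P = NP, and we find exactly what holds in its place. For every fixed $k\ge2$ and $\varepsilon>0$ the results are as follows.

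| Polynomially solvable for $\mathcal F$ | Guarantee for **CGC**$_k$ | NP-hard for some such $\mathcal F$ |
|---|---|---|
| **AP** | $k+\varepsilon$ (exactly 2 if $k=2$) | $k-\varepsilon$ |
| **SAP** | $2$ | $2-\varepsilon$ |
| **EAP** | $1+\varepsilon$ | $1$ (known, see [19]) |

Thus the constant 2 of [19] holds for any fixed number of clusters and any supervision with a solvable sized assignment problem. In this generality it is best possible.

The first two algorithms also work with an $\alpha$-approximate assignment algorithm, at the price of a factor $\alpha$. For $k=2$ and $\alpha\ge2.155$ we get the stronger guarantee $\alpha+\varepsilon$.

Section 2 contains the algorithms, Sect. 3 the lower bounds, and Sect. 4 the applications.

## 2 Problem CGC$_k$

### 2.1 Notation and Auxiliary Propositions

Throughout this section $k\ge2$ and a rational $\alpha\ge1$ are constants, and $x^*$ is an optimal solution. We abbreviate $\rho(G,M(x))$ to $\rho(x)$. The symbol $[P]$ equals 1 if the statement $P$ holds and 0 otherwise.

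Let $N[v]$ consist of $v$ and its neighbors. Let $A=(a_{uv})$ be the matrix with $a_{uv}=[u\in N[v]]$, and put $a(X,Y)=\sum_{u\in X,v\in Y}a_{uv}$. For $C\subseteq V$ define
$$b(C)=\sum_{v\in C}|N[v]\,\Delta\, C|.$$
Every pair on which $G$ and $M(x)$ differ is seen from both ends, so
$$2\rho(x)=\sum_{i=1}^k b(C_i(x)).\tag{1}$$

The *majority* of an odd number of sets consists of the elements lying in more than half of them. The sets may repeat. Majorities of small samples are a standard tool for consensus problems [22]. We need a sharp inequality for one particular mixture of sample sizes.

**Lemma 1.** *Let $r=5$ with probability $3/5$ and $r=7$ with probability $2/5$. Let $\varphi(f)$ be the probability that more than half of $r$ independent trials succeed, when each succeeds with probability $f\in[0,1]$. Then $2(1-f)\varphi(f)\le f$.*

*Proof.* We have
$$\begin{aligned}\varphi(f)&=\tfrac35(10f^3-15f^4+6f^5)+\tfrac25(35f^4-84f^5+70f^6-20f^7)\\&=6f^3+5f^4-30f^5+28f^6-8f^7.\end{aligned}$$
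Expanding both sides verifies that
$$f-2(1-f)\varphi(f)=f(1-2f)^2\,(1+4f-14f^3+14f^4-4f^5).$$
The last factor equals $1+2f(1-f)\big(2+f(2-f)(1-2f)\big)$. It is positive because $0\le f(2-f)\le1$ and $|1-2f|\le1$. ∎

**Lemma 2.** *For any sets $Y,N_1,\dots,N_m\subseteq V$, $m\geq 1$, there is a majority $T$ of five or seven of the sets $N_j$ such that*
$$\sum_{j=1}^m|N_j\Delta T|+m|Y\Delta T|\le2\sum_{j=1}^m|N_j\Delta Y|.$$

*Proof.* Choose $r$ as in Lemma 1. Let $T$ be the majority of $r$ sets whose indices are drawn independently and uniformly.

Fix $w\in V$, and let $f$ be the fraction of indices $j$ with $w\in N_j\Delta Y$. Then $w\in Y\Delta T$ with probability $\varphi(f)$. In that case $w$ contributes $m(1-f)+m$ to the left-hand side. Otherwise it contributes $mf$. Its expected contribution is therefore
$$m\big(f+2(1-f)\varphi(f)\big)\le 2mf,$$
and $2mf$ is its contribution to the right-hand side. The inequality holds in expectation, hence for some $T$. ∎

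### 2.2 2-Approximation Algorithm

Let $\mathcal T$ be the collection of all majorities of five or seven sets of the form $N[v]$.

**Algorithm $\mathbf A_1$.**

**Input:** graph $G$, supervision $F$.

**Output:** labeling $x_1\in F$.

**Step 1.** For all nonnegative integers $m_1,\dots,m_k$ with sum $n$ and all $T_1,\dots,T_k\in\mathcal T$, solve **SAP** with the sizes $m_i$ and the costs
$$c(v,i)=|N[v]\Delta T_i|+m_i[v\notin T_i]+\sum_{j\ne i}m_j[v\in T_j].$$

**Step 2.** Return a labeling $x_1$ with the least value of $\rho$ among those found.

The algorithm solves $O(n^{8k})$ assignment problems. Their sizes and costs do not depend on $F$.

**Theorem 1.** *If step 1 uses an $\alpha$-approximation algorithm for **SAP**, then $\rho(x_1)\le2\alpha\rho(x^*)$.*

*Proof.* For every labeling $x$ the costs of step 1 satisfy
$$c(x)=\sum_{i=1}^k\Big(\sum_{v\in C_i(x)}|N[v]\Delta T_i|+m_i|C_i(x)\Delta T_i|\Big).$$
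If $x$ has cluster sizes $m_1,\dots,m_k$, then (1) and the triangle inequality give $2\rho(x)\le c(x)$.

Take $m_i=|C_i(x^*)|$. For each nonempty cluster, obtain $T_i$ from Lemma 2 applied to $Y=C_i(x^*)$ and the sets $N[v]$, $v\in Y$. For an empty cluster take any $T_i$. Then
$$c(x^*)\le2\sum_i b(C_i(x^*))=4\rho(x^*).$$
The labeling $x$ found for this choice satisfies $2\rho(x)\le c(x)\le\alpha c(x^*)\le4\alpha\rho(x^*)$. ∎

For two clusters the sizes need not be prescribed.

**Theorem 2.** *If $k=2$ and **AP** has a polynomial time $\alpha$-approximation algorithm, then **CGC**$_2$ has a polynomial time $2\alpha$-approximation algorithm.*

*Proof.* Put $N_{v,1}=N[v]$ and $N_{v,2}=V\setminus N[v]$. Then $2\rho(x)=\sum_v|N_{v,x(v)}\Delta C_1(x)|$. For each majority $T$ of five or seven of these $2n$ sets, solve **AP** with
$$c(v,1)=|N_{v,1}\Delta T|+n[v\notin T],\qquad c(v,2)=|N_{v,2}\Delta T|+n[v\in T],$$
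and return the labeling with the least $\rho$. Every labeling satisfies
$$c(x)=\sum_v|N_{v,x(v)}\Delta T|+n|C_1(x)\Delta T|\ge2\rho(x).$$
Lemma 2, applied to $Y=C_1(x^*)$ and the $n$ sets $N_{v,x^*(v)}$, gives a set $T$ with $c(x^*)\le4\rho(x^*)$. We conclude as in Theorem 1. ∎

### 2.3 Linearization and an Approximation Scheme

A *fractional labeling* is a nonnegative $n\times k$ matrix $\xi=(\xi_{vi})$ whose rows sum to 1. We identify labelings with such matrices having entries 0 and 1. Put
$$q_{uv}=\sum_i\xi_{ui}\xi_{vi},\qquad Q(\xi)=\sum_{u,v}|a_{uv}-q_{uv}|.$$
Sums over $u,v$ always run over ordered pairs, including $u=v$. For a labeling, $Q(x)=2\rho(x)$. Let $\xi^i$ be column $i$ of $\xi$. Since $|a-q|=a+q-2aq$ for $a\in\{0,1\}$ and $q\in[0,1]$,
$$Q(\xi)=a(V,V)+\sum_i\Big(\|\xi^i\|_1^2-2\langle\xi^i,A\xi^i\rangle\Big).\tag{2}$$

We use the weak regularity lemma of Frieze and Kannan [15] in its deterministic form [11]. For fixed $\eta>0$ and any $U\subseteq V$, one can find in polynomial time a partition $U_1,\dots,U_s$ of $U$, with $s$ bounded in terms of $\eta$, and numbers $d_{jl}$ such that
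$$\Big|a(X,Y)-\sum_{j,l}d_{jl}|X\cap U_j||Y\cap U_l|\Big|\le\eta|U|^2\quad\text{for all }X,Y\subseteq U.\tag{3}$$
The diagonal of $A$ is harmless here: it contributes at most $|U|$, and a set of bounded size can be split into singletons. By bilinearity, (3) extends from sets to vectors in $[0,1]^U$.

Replacing a dense quadratic function by guessed linear constraints is classical when an error $\varepsilon n^2$ is acceptable [3, 15]. The next lemma gives a relative error, with boundedly many equations and with no optimality assumption on the labeling.

**Lemma 3.** *Fix $\varepsilon\in(0,1]$. Given $G$, one can construct in polynomial time a list of systems of linear equations in the variables $\xi_{vi}$ with the following properties.*

1. *The number of equations in a system is bounded in terms of $k$ and $\varepsilon$. Each equation involves one column of $\xi$, has coefficients in $\{0,\dots,n\}$, and has right-hand side in $\{0,\dots,n^2\}$.*
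2. *Every labeling $x$ satisfies some system of the list such that $Q(\xi)\le(1+\varepsilon)Q(x)$ for all fractional labelings $\xi$ satisfying that system.*

*Proof.* Put $\gamma=\varepsilon/12$. Fix $x$ and $i$, and write $C=C_i(x)$, $m=|C|$, $b=b(C)$ and $f=\xi^i$. We impose the equation $\sum_v f_v=m$ and possibly some others, all satisfied by the indicator vector $\mathbf 1_C$. They will imply
$$\langle f,Af\rangle\ge a(C,C)-5\gamma b-\gamma Q(x)/k.\tag{4}$$
For $m=0$ this is trivial. Otherwise put $U=\{v\in V:|N[v]|\le m/\gamma\}$.

*Case 1: $b\le\gamma m^2$.* Choose $u\in C$ such that $T=N[u]$ satisfies $|T\Delta C|\le b/m$, and let $t=\mathbf 1_T$. Impose
$$\langle f,t\rangle=|C\cap T|,\qquad\langle f,At\rangle=a(C,T).$$
Then $\|f-t\|_1=m+|T|-2|C\cap T|\le b/m$. In the identity
$$\langle f,Af\rangle=2\langle f,At\rangle-\langle t,At\rangle+\langle f-t,A(f-t)\rangle$$
the first two terms are the same for $f$ and for $\mathbf 1_C$. For both vectors the last term has absolute value at most $(b/m)^2\le\gamma b$. This gives (4).

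*Case 2: $|U|\ge2km/\gamma$.* Each $v\in U$ contributes at least $|C_{x(v)}(x)|-m/\gamma$ to (1). Hence
$$Q(x)\ge\sum_j|C_j(x)\cap U|^2-\frac{|U|m}\gamma\ge|U|\Big(\frac{|U|}k-\frac m\gamma\Big)\ge\frac{km^2}\gamma.$$
So $a(C,C)\le m^2\le\gamma Q(x)/k$, and (4) needs no further equation.

*Case 3: $b>\gamma m^2$ and $|U|<2km/\gamma$.* Each $v\in C\setminus U$ contributes at least $m/\gamma-m\ge m/(2\gamma)$ to $b$. Therefore
$$a(C,C)-a(C\cap U,C\cap U)\le2m|C\setminus U|\le4\gamma b.$$
Take the partition (3) of $U$ with $\eta=\gamma^4/(8k^2)$, and impose $\sum_{v\in U_j}f_v=|C\cap U_j|$ for all $j$. Discard the nonnegative terms of $\langle f,Af\rangle$ outside $U\times U$. Applying (3) to $f|_U$ and to $C\cap U$, we get
$$\langle f,Af\rangle\ge a(C\cap U,C\cap U)-2\eta|U|^2.$$
Since $2\eta|U|^2\le\gamma^2m^2<\gamma b$, inequality (4) follows.

Now combine the equations for all $i$. By (1), (2) and (4), $Q(\xi)-Q(x)\le12\gamma Q(x)=\varepsilon Q(x)$.

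The equations for one column are determined by $m$, the case, the vertex $u$ in Case 1, and boundedly many right-hand sides. All possibilities can be listed in polynomial time without knowing $x$. ∎

**Theorem 3.** *If **EAP** is solvable in polynomial time, then **CGC**$_k$ has a PTAS.*

*Proof.* Following [23], we pack a system of Lemma 3 into one equation by adding its equations with multipliers $1,\ n^2+1,\ (n^2+1)^2,\dots$. All numbers remain polynomial in $n$. On a labeling, every left-hand side takes a value in $\{0,\dots,n^2\}$. So a labeling satisfies the packed equation if and only if it satisfies the system.

Solve **EAP** for every packed equation and return the best labeling found. The system corresponding to $x^*$ has an admissible solution, and each such solution $x$ has $\rho(x)\le(1+\varepsilon)\rho(x^*)$. ∎

### 2.4 Random Labelings with Bounded Marginals

With **AP** alone we shall only be able to construct a random admissible labeling whose marginals are controlled. Its correlations may be arbitrary. We now bound their effect, which is a correlation gap estimate in the sense of [2].

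For a fractional labeling $\xi$ put
$$\mu_u=\max_i\xi_{ui},\qquad\delta_u=1-\mu_u,\qquad o_{uv}=\sum_i\min\{\xi_{ui},\xi_{vi}\}.$$
Clearly $q_{uv}\le\min\{\mu_u,\mu_v\}$, so
$$\delta_u,\delta_v\le1-q_{uv}.\tag{5}$$
Moreover, if $q_{uv}>1/2$, then rows $u$ and $v$ attain their maxima at a *common label*. Indeed, take $i$ with $\xi_{ui}=\mu_u>1/2$. Then
$$\tfrac12<q_{uv}\le\xi_{ui}\xi_{vi}+(1-\xi_{ui})(1-\xi_{vi})=\tfrac12+2(\xi_{ui}-\tfrac12)(\xi_{vi}-\tfrac12),$$
and so $\xi_{vi}>1/2$.

**Lemma 4.** *If $k\ge3$, then*
$$\sum_{a_{uv}=0}o_{uv}\le k\sum_{a_{uv}=0}q_{uv}+(k-2)\sum_{a_{uv}=1}(1-q_{uv}).$$

*Proof.* Put $w_{uv}=\sqrt{\delta_u\delta_v}\,(kq_{uv}-1)$. Since $kq_{uv}-1=k\sum_i(\xi_{ui}-\frac1k)(\xi_{vi}-\frac1k)$, the matrix $(w_{uv})$ is a Gram matrix. Hence $\sum_{u,v}w_{uv}\ge0$. It is enough to prove, for every pair and with the indices omitted, that
$$w\le(k-2)(1-q)\qquad\text{and}\qquad w\le kq-o.$$
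The lemma then follows by summing the first inequality over the pairs with $a_{uv}=1$ and the second over the others.

Consider the first inequality. If $q\le1/2$, it follows from (5) and $kq-1\le k-2$. If $q>1/2$, the common label gives
$$1-q\ge\delta_u\mu_v+\delta_v\mu_u\ge2\sqrt{\delta_u\delta_v\mu_u\mu_v}\ge2q\sqrt{\delta_u\delta_v}.$$
It remains to note that $kq-1\le2q(k-2)$ for $k\ge3$.

Consider the second inequality. If $kq\ge1$, then $w\le kq-1\le kq-o$. Let $kq<1$, and assume $\mu_u\ge\mu_v$. The number $\sigma=\sum_i\xi_{ui}^2$ is at least $1/k$ and at least $\mu_u^2$. Since $1-o=\sum_i\max\{\xi_{ui}-\xi_{vi},0\}$,
$$\mu_u(1-o)\ge\sum_i\xi_{ui}(\xi_{ui}-\xi_{vi})=\sigma-q\ge\sigma(1-kq)\ge\mu_u^2(1-kq).$$
Hence $kq-o=(1-o)-(1-kq)\ge-\delta_u(1-kq)\ge w$, where the last step uses $\delta_u\le\delta_v$. ∎

**Lemma 5.** *Let $\xi$ be a fractional labeling and $\lambda\ge1$. Let $X$ be a random labeling with $\Pr(X(v)=i)\le\lambda\xi_{vi}$ for all $v,i$.*

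*(a) If $k\ge3$, then $\mathbb E\,Q(X)\le\lambda k\,Q(\xi)$.*

*(b) If $k=2$ and $\lambda\ge1+2/\sqrt3$, then $\mathbb E\,Q(X)\le\lambda Q(\xi)$.*

*Proof.* (a) We have $\Pr(X(u)=X(v))\le\lambda o_{uv}$. We also have
$$\Pr(X(u)\ne X(v))\le2\lambda(1-q_{uv}).$$
For $q_{uv}\le1/2$ this is trivial. Otherwise, if $u$ and $v$ are separated, one of them misses the common label. This has probability at most $\lambda(\delta_u+\delta_v)$, and (5) applies. Summing over all pairs and using Lemma 4 proves (a).

(b) For the given $X$, the hypothesis confines each $\xi_{v1}$ to the interval
$$\big[\Pr(X(v)=1)/\lambda,\ \ 1-\Pr(X(v)=2)/\lambda\big].$$
The function $Q$ is concave in each $\xi_{v1}$ separately. So we may move these variables, one at a time, to endpoints without increasing $Q(\xi)$. Now every vertex $v$ has a label $i_v$ with $p_v:=\Pr(X(v)=i_v)=\lambda\xi_{vi_v}$.

Put $I_v=[X(v)=i_v]$, $\kappa_{uv}=\operatorname{Cov}(I_u,I_v)$ and
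$$e_{uv}=2\kappa_{uv}+2(1-1/\lambda)p_up_v.$$
A pair $(u,v)$ is counted in $Q(X)$ either exactly when $I_u\ne I_v$ or exactly when $I_u=I_v$. Its contribution to $\mathbb E\,Q(X)-\lambda Q(\xi)$ is $-e_{uv}$ in the first case and $1-\lambda+e_{uv}$ in the second. We claim that both are at most $-2\kappa_{uv}/\lambda$.

In the first case this follows from $\kappa_{uv}+p_up_v=\mathbb E\,I_uI_v\ge0$. In the second case we use $2\kappa_{uv}\le p_u(1-p_u)+p_v(1-p_v)$ and $2p_up_v\le p_u^2+p_v^2$ to get
$$e_{uv}+\frac{2\kappa_{uv}}\lambda\le\max_p\Big(2\Big(1+\frac1\lambda\Big)p-\frac{4p^2}\lambda\Big)=\frac{(\lambda+1)^2}{4\lambda}\le\lambda-1.$$
The last inequality is equivalent to $3\lambda^2-6\lambda-1\ge0$, which holds by assumption. This proves the claim.

Finally, $\sum_{u,v}\kappa_{uv}=\operatorname{Var}\sum_vI_v\ge0$, and (b) follows. ∎

### 2.5 $(k+\varepsilon)$-Approximation Algorithm

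The following procedure is Blackwell's approachability method [7]. We use it to obtain a dominated convex combination, in the spirit of Carr and Vempala [9]. For a matrix $D$, let $D^+$ be its entrywise positive part.

**Procedure AV$(P,R)$.**

**Input:** nonempty polytope $P$ of fractional labelings, integer $R$.

**Output:** labelings $y_1,\dots,y_R\in F$.

**Iteration 0.** Set $D_0=0$.

**Iteration $r$ ($1\le r\le R$).**

**Step 1.** Let $y_r$ be an $\alpha$-approximate solution to **AP** with the costs $D_{r-1}^+$, scaled to integers.

**Step 2.** Find a vertex $\xi_r$ of $P$ maximizing $\langle D_{r-1}^+,\xi_r\rangle$.

**Step 3.** Set $D_r=D_{r-1}+y_r-\alpha\xi_r$.

**Lemma 6.** *If $P$ contains an admissible labeling, then every entry of $D_R/R$ is at most $\alpha\sqrt{2n/R}$.*

*Proof.* Let $x\in P\cap F$ and $g=y_r-\alpha\xi_r$. Then
$$\langle D_{r-1}^+,y_r\rangle\le\alpha\langle D_{r-1}^+,x\rangle\le\alpha\langle D_{r-1}^+,\xi_r\rangle,$$
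so $\langle D_{r-1}^+,g\rangle\le0$. In the Euclidean norm we obtain
$$\|D_r^+\|^2\le\|D_{r-1}^++g\|^2\le\|D_{r-1}^+\|^2+\|g\|^2\le\|D_{r-1}^+\|^2+2\alpha^2n.$$
Thus $\|D_R^+\|^2\le2\alpha^2nR$. ∎

**Algorithm $\mathbf A_2$.**

**Input:** graph $G$, supervision $F$, rational $\varepsilon\in(0,1]$.

**Output:** labeling $x_2\in F$.

**Step 1.** Put $\theta=\varepsilon/(2kn^2)$ and $R=\lceil2n/\theta^2\rceil$.

**Step 2.** For each system of Lemma 3, let $P$ be the polytope of fractional labelings satisfying it. If $P\ne\emptyset$, run **AV**$(P,R)$.

**Step 3.** Return a labeling $x_2$ with the least value of $\rho$ among those found.

Vertices of $P$ have polynomial encoding length, and hence so do the matrices $D_r$. For fixed $\varepsilon$ the algorithm runs in polynomial time.

**Theorem 4.** *Suppose that **AP** has a polynomial time $\alpha$-approximation algorithm. Put $\beta=\alpha k$ if $k\ge3$, and $\beta=\max\{\alpha,2.155\}$ if $k=2$. Then, for every $\varepsilon'>0$, problem **CGC**$_k$ has a polynomial time $(\beta+\varepsilon')$-approximation algorithm.*

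*Proof.* If $k=2$, first replace $\alpha$ by $\beta$, and note that $2.155>1+2/\sqrt3$. Run $\mathbf A_2$ with a small $\varepsilon$, and consider the system that Lemma 3 associates with $x^*$.

Let $X$ be uniform on $y_1,\dots,y_R$, and let $\bar\xi\in P$ be the average of $\xi_1,\dots,\xi_R$. By Lemma 6,
$$\Pr(X(v)=i)\le\alpha(\bar\xi_{vi}+\theta)=\lambda\xi_{vi},\qquad\text{where }\ \lambda=\alpha(1+k\theta),\quad\xi_{vi}=\frac{\bar\xi_{vi}+\theta}{1+k\theta}.$$
The matrix $\xi$ is a fractional labeling. Each of its rows is within total variation distance $k\theta$ of the corresponding row of $\bar\xi$, so each $q_{uv}$ changes by at most $2k\theta$. Therefore
$$Q(\xi)\le Q(\bar\xi)+2k\theta n^2\le(1+\varepsilon)Q(x^*)+\varepsilon.$$
Lemma 5 now gives
$$Q(x_2)\le\mathbb E\,Q(X)\le\beta(1+\varepsilon)\big((1+\varepsilon)Q(x^*)+\varepsilon\big).$$
If $Q(x^*)=0$, the right-hand side is less than 1 for small $\varepsilon$, so $Q(x_2)=0$. Otherwise $Q(x^*)\ge1$, and the ratio is at most $\beta(1+\varepsilon)(1+2\varepsilon)$. ∎

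## 3 Lower Bounds for Problem CGC$_k$

### 3.1 An Auxiliary Supervision

We construct a supervision over which linear optimization is easy, while finding a balanced labeling is hard. The balanced labelings are hidden in a list-decodable code. Dobzinski and Vondrák [14] used such codes for a similar purpose in submodular optimization.

We need the theorem of Guruswami and Sudan [18]. Given $S$ distinct points of $\mathbb F^2$, where $\mathbb F$ is a finite field, one can list all polynomials of degree less than $\nu$ whose graphs contain more than $\sqrt{\nu S}$ of these points. The running time is polynomial in $S$, $\nu$ and $|\mathbb F|$.

Fix $k\ge2$ and a constant $\delta\in\{1/2,1/4,1/8,\dots\}$. Identify the labels with $\mathbb Z_k$. Let $\Psi$ be a Boolean formula with $\nu$ variables, and let $\ell=2^t$ be the least power of two exceeding $16k^3\nu/\delta^4$. Identify the field $\mathbb F$ of order $\ell$ with $\{0,1\}^t$. Put
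$$W=\mathbb F\times\mathbb Z_k\times\mathbb Z_k^t,\qquad L=k^{t+1},\qquad n=|W|=\ell L.$$
Then $n$ is polynomial in $\nu$, and $\delta n$ is an integer. The $L$ vertices with first coordinate $z$ form the *block* $z$.

An assignment $\omega\in\{0,1\}^\nu$ is the coefficient vector of a polynomial $p_\omega$ of degree less than $\nu$ over $\mathbb F$. Define
$$x_\omega(z,r_0,r)=r_0+\langle r,p_\omega(z)\rangle\pmod k,$$
where $p_\omega(z)$ is read as a vector of zeros and ones. Because of the term $r_0$, every cluster of $x_\omega$ has size $n/k$.

Call a labeling *almost constant* if it has a cluster of size at least $(1-\delta)n$. Let $F_\Psi$ consist of all almost constant labelings and all $x_\omega$ such that $\omega$ satisfies $\Psi$. This supervision is encoded by $\Psi$.

**Lemma 7.** *Problem **AP** for the supervisions $F_\Psi$ is solvable in polynomial time.*

*Proof.* Put $g(v,i)=\frac1k\sum_jc(v,j)-c(v,i)$. We have to maximize $g(x)=\sum_v g(v,x(v))$, and every row of $g$ sums to zero. Let $h_v=\max_ig(v,i)\ge0$.

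A best almost constant labeling is easy to find. For each label $i$, start with the constant labeling $i$ and give their best labels to the $\delta n$ vertices with the largest $h_v-g(v,i)$.

Let $H$ consist of $\delta n$ vertices with the largest $h_v$, and put $\tau=\min_{v\in H}h_v$. Give the vertices of $H$ their best labels, and give all others one common uniformly random label. This labeling is almost constant and has expected value $\sum_{v\in H}h_v$. So it suffices to list all $\omega$ with
$$g(x_\omega)>\sum_{v\in H}h_v.\tag{6}$$
If $\tau=0$, there are none.

Let $\tau>0$, and put $g'(v,i)=g(v,i)/\max\{h_v,\tau\}$. The rows of $g'$ sum to zero, and its entries lie in $[1-k,1]$. For $v\notin H$ we have $g(v,i)=\tau g'(v,i)$. For $v\in H$ we have $g(v,i)-h_v\le\tau(g'(v,i)-1)$. Hence (6) implies
$$g'(x_\omega)>\delta n.\tag{7}$$

Fix a block $z$. For $e\in\{0,1\}^t$, label it by $r_0+\langle r,e\rangle$, and let $s(z,e)\le L$ be the sum of the corresponding entries of $g'$. Let $\psi_e$ be the $L\times k$ matrix of this labeling with $1/k$ subtracted from every entry. Then $s(z,e)$ is the inner product of $\psi_e$ with the restriction of $g'$ to the block.

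For $e\ne e'$ the vector $e-e'$ has a coordinate $\pm1$. So the two labelings agree on exactly $L/k$ vertices, and $\langle\psi_e,\psi_{e'}\rangle=0$. Also $\|\psi_e\|^2\le L$, and the restriction of $g'$ has squared norm at most $k^3L$. Bessel's inequality gives
$$\sum_es(z,e)^2\le k^3L^2.$$

Call $(z,e)$ *heavy* if $s(z,e)\ge\delta L/2$. The number of heavy points is $S\le4k^3\ell/\delta^2$. By (7), more than $\delta\ell/2$ of the points $(z,p_\omega(z))$ are heavy. The choice of $\ell$ ensures that $\delta\ell/2>\sqrt{\nu S}$. Thus the algorithm of [18] produces a list containing every $p_\omega$ that satisfies (6).

We keep the polynomials whose coefficient vectors are satisfying assignments of $\Psi$, and compare their labelings with the best almost constant one. ∎

### 3.2 Optimality of the Guarantees

**Theorem 5.** *Fix $k\ge2$ and $\varepsilon\in(0,1)$.*

*(a) There is a class $\mathcal F$ for which **AP** is solvable in polynomial time, but approximating **CGC**$_k$ within $k-\varepsilon$ is NP-hard.*

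*(b) There is a class $\mathcal F$ for which both **AP** and **SAP** are solvable in polynomial time, but approximating **CGC**$_k$ within $2-\varepsilon$ is NP-hard.*

*Proof.* (a) Take $F_\Psi$ and the edgeless graph on $W$. Then $2\rho(x)=\sum_i|C_i(x)|^2-n$. If $\Psi$ is satisfiable, the minimum of this quantity is $n^2/k-n$. Otherwise it is at least $(1-\delta)^2n^2-n$. For small $\delta$ the ratio is at least $k(1-\delta)^2>k-\varepsilon$. Problem **AP** is polynomial by Lemma 7.

(b) Construct $W$ and $F_\Psi$ for two labels, and let $n=|W|$. Take the complete bipartite graph between $W$ and a copy $W'$ of $W$, and add isolated vertices $z_3,\dots,z_k$. Call a labeling admissible if:

- its restriction $y$ to $W$ lies in $F_\Psi$;
- each vertex of $W'$ has the label from $\{1,2\}$ opposite to that of its original;
- each $z_i$ has label $i$.

Every admissible labeling has cluster sizes $n,n,1,\dots,1$. Up to a constant, a linear cost of such a labeling is a linear cost of $y$. By Lemma 7, both **AP** and **SAP** are polynomial.

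Let $y$ have clusters of sizes $s$ and $n-s$. There are $s^2+(n-s)^2$ edges between clusters and $s^2+(n-s)^2-n$ non-edges within them. So the optimum is $n^2-n$ if $\Psi$ is satisfiable, and at least $2(1-\delta)^2n^2-n$ otherwise. For small $\delta$ the ratio exceeds $2-\varepsilon$. ∎

The classes in Theorem 5 are built for the purpose. They show that the general guarantees cannot be improved, and do not exclude better algorithms for particular classes.

The assumption that $k$ is fixed cannot be dropped either. Suppose that each vertex has a *list* of allowed labels. Then **AP** is trivial and **SAP** is a transportation problem for every $k$. The usual reduction from satisfiability to list coloring gives the following.

**Proposition 1.** *If $k$ is part of the input, graph clustering with lists is NP-hard to approximate within any constant.*

*Proof.* Take a formula in conjunctive normal form with $m$ clauses, and use its literals as labels. For each variable create a clique of size $B$ whose vertices may take the two literals of that variable. For each clause create an isolated vertex that may take the literals of that clause.

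If the formula is satisfiable, put the cliques on false literals and the clause vertices on true ones. The cost is at most $m^2$. Otherwise every admissible labeling splits a clique or places a clause vertex with a whole clique, and costs at least $B-1$. Take $B$ to be a sufficiently large multiple of $m^2$. ∎

## 4 Special Cases of Problem CGC$_k$

Each class below includes seeds. So one can also require all $k$ clusters to be nonempty, by guessing one vertex of each.

**Corollary 1.** *For fixed $k$, problem **CGC**$_k$ has a PTAS under lists combined with either of the following.*

*(a) Group constraints. The set $V$ is partitioned into any number of groups. Each group $Y$ has a polynomial time checkable condition on the numbers $|Y\cap C_i|$ and $|C_i|$, $i\in[k]$.*

*(b) Must-link and cannot-link constraints, provided that $k=2$, or that the cannot-link graph has bounded treewidth after the must-link pairs are contracted.*

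*Proof.* By Theorem 3 it suffices to solve **EAP**.

In (a), guess the cluster sizes and apply dynamic programming, taking the vertices group by group. A state records the cost so far, the cluster sizes so far, and the label counts in the current group.

In (b) with $k=2$, each component of the constraint graph has at most two labelings, and we compute the attainable costs component by component. For bounded treewidth we compute them along a tree decomposition. ∎

Part (a) covers **SSGC**$_k$, prescribed cluster sizes, known label proportions, and proportionally fair clustering with any number of disjoint protected groups.

**Corollary 2.** *Fix $k$ and $\varepsilon>0$, and allow lists.*

*(a) If each cluster must be independent in its own matroid on $V$, there is a polynomial time 2-approximation algorithm.*

*(b) Under ordinal constraints $x(u)\le x(v)+d_{uv}$, there is a polynomial time $(k+\varepsilon)$-approximation algorithm. For $k=2$ there is a 2-approximation algorithm.*

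*Proof.* In (a), problem **SAP** is a weighted matroid intersection problem on the allowed pairs $(v,i)$. One matroid permits one pair for each vertex. The other is the direct sum of the given matroids truncated to ranks $m_i$. Theorem 1 applies.

In (b), the constraints are implications between the variables $[x(v)\ge i]$, and lists can be enforced by large costs. So **AP** is a minimum cut problem, and Theorems 2 and 4 apply. ∎

In *multiple-instance* supervision there are two clusters, seeds, and possibly overlapping sets called *bags*. Every bag must meet cluster 2. For this class we obtain the exact approximation threshold.

**Corollary 3.** *Fix $r\ge3$ and $\varepsilon>0$. Graph 2-clustering with seeds and bags of size at most $r$ has a polynomial time $(r+\varepsilon)$-approximation algorithm. Under the Unique Games Conjecture, approximating it within $r-\varepsilon$ is NP-hard.*

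*Proof.* In **AP**, every vertex that is not a seed and has $c(v,2)\le c(v,1)$ may be given label 2. What remains is a nonnegative constant plus a weighted hitting set problem with sets of size at most $r$. The latter has an $r$-approximation algorithm [5], so Theorem 4 applies.

Khot and Regev [21] proved, under the Unique Games Conjecture, that vertex cover in $r$-uniform hypergraphs is NP-hard to approximate within any constant less than $r$. Given such a hypergraph on a set $W$, take its edges as bags. Let $G$ consist of a clique on $W\cup Z_1$ and one isolated vertex $z_2$. The vertices of $Z_1$ are seeds of cluster 1, and $z_2$ is a seed of cluster 2.

Admissible labelings correspond to vertex covers. A cover of size $s\ge1$ has cost $s(|Z_1|+|W|-s+1)$, which lies between $s|Z_1|$ and $s(|Z_1|+|W|)$. Taking $|Z_1|=|W|^2$ preserves approximation ratios up to a factor $1+1/|W|$. ∎
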